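# The Role of the Signal Set in Sparse Discriminant Analysis: Minimax Rates and Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear discriminant analysis, the features whose means differ between the classes (the signal set) need not be those that enter the Bayes rule (the discriminative set). We ask how the difficulty of classification depends on the two sets together, when the covariance matrix is unknown and arbitrary. Suppose that $r$ features lie in both sets, $k$ in the discriminative set only and $m$ in the signal set only, and that the Bayes error is $\Phi(-D)$ with $D$ bounded. We show that the minimax excess error is of order

$$D\min\Big\{1,\ \frac{k\log\{ep/(k+m)\}}{n}+\frac{r\log(ep/r)+\log\binom{k+m}{k}}{nD^2}\Big\}.$$

Thus signals that are absent from the Bayes rule make classification harder. When they are few, one can beat the oracle LDA, which is told the discriminative set, without knowing either set. We also find the exact limit of the minimax error when the two sets have sizes $t$ and $s$ and $n$ is of order $s\log(p/s)$.

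**Keywords:** Aggregation, Discriminant analysis, Discriminative set, High-dimensional data, Minimax risk, Signal set.

## 1 Introduction

Let $y\in\{-1,1\}$ be a class label taking each value with probability $1/2$, and let $x\in\mathbb R^p$ be a vector of features. In the linear discriminant analysis (LDA) model,

$$x\mid y\sim N(\bar\mu+y\mu,\Sigma),\tag{1}$$

where $\Sigma$ is positive definite. The Bayes rule predicts the sign of $\beta^T(x-\bar\mu)$, where $\beta=\Sigma^{-1}\mu$. Its error is $\Phi(-D)$, where $D^2=\mu^T\Sigma^{-1}\mu$. We observe $n$ independent copies of $(x,y)$, and $\bar\mu,\mu,\Sigma$ are unknown.

Mai, Zou & Yuan (2012) stressed that two different sets can be sparse in this model. They are the *signal set* $\tilde A=\{j:\mu_j\ne0\}$ and the *discriminative set* $A=\{j:\beta_j\neq0\}$. Those authors determined when either set contains the other, and argued that a classifier should aim at $A$. They proved that penalized least squares recovers $A$, and that its SCAD version has a solution equal to the oracle LDA built on $A$. The signal set plays no further part in their theory.

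Later work has mostly followed one set or the other. For sparse $\beta$, Cai & Liu (2011) and Fan, Feng & Tong (2012) gave other direct methods, and Kolar & Liu (2015) studied optimal support recovery. Cai & Zhang (2019) showed that the minimax excess error over $|A|\le s$ is of order $s\log p/n$, for fixed $D$ and well-conditioned $\Sigma$. For sparse $\mu$, sharp boundaries are known for independent features (Ingster, Pouet & Tsybakov 2009, Jin 2009). Correlated features have been handled by assuming a sparse covariance matrix (Shao et al. 2011) or a sparse precision matrix (Fan, Jin & Yao 2013). The last paper is the closest to ours, since its assumptions make both sets small. In fixed dimension, the use of covariates known to have equal means goes back to Cochran & Bliss (1948).

In this work we ask whether the signal set matters once the size of the discriminative set is given. To our knowledge the question has not been studied. We answer it with no assumption on $\Sigma$, in two ways. First, we find the minimax rate as a function of the three sizes $|A\cap\tilde A|$, $|A\setminus\tilde A|$ and $|\tilde A\setminus A|$. Second, we find an exact limit. If $|A|\le s$ and $|\tilde A|\le t\le s$, with $2s\log(p/s)/n\to a$ and $2t\log(p/t)/n\to b$, then under mild growth conditions the minimax error tends to

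$$\Phi\Big\{-\big(D^2e^{-a}+e^{-b}-1\big)_+^{1/2}\Big\}.\tag{2}$$

Section 2 describes the three kinds of features, and Section 3 constructs the classifiers. The theorems are in Section 4, and Section 5 evaluates (2) numerically. Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Three kinds of features

Call a feature *shared* if it lies in $A\cap\tilde A$, *silent* if it lies in $A\setminus\tilde A$, and a *decoy* if it lies in $\tilde A\setminus A$. Fix integers $r\ge2$, $k\ge0$ and $0\le m\le p$, put $s=r+k$, and assume $p\ge4s$. Let $\Theta(r,k,m)$ be the set of models (1) with a given $D>0$ and

$$|A\cap\tilde A|\le r,\qquad |A|\le r+k,\qquad|\tilde A\setminus A|\le m .$$

Our lower bounds use only models with at most $k$ silent features. The results are therefore unchanged if that restriction is added.

Two examples show how silent features and decoys behave. First let $z_1,\dots,z_q,\varepsilon$ be independent standard normal noise, and observe the $z_i$ together with $x_0=Dy+\varepsilon+z_j$. The Bayes score is $x_0-z_j$, so $z_j$ is silent. It can be found by regressing $x_0$ on the other features within each class, and this is no harder when $D$ is small.

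Next give $z_j$ alone the mean $Dy$, and let $\zeta$ be independent Gaussian noise with a very large variance. Observe $x_0=\zeta+z_j$ and $x_i=\zeta+z_j-z_i$ for $1\le i\le q$. The Bayes score is $x_0-x_j$, so $x_j$ is silent and the other $q-1$ candidates are decoys. All candidates now look alike within each class. The silent one is recognized only by its mean, which takes of order $D^{-2}\log q$ observations.

The difficulty in the second example disappears once the decoys are removed. Call a pair $(J,S)$ of feature sets *correct* if

$$A\cap\tilde A\subseteq J\subseteq A,\quad |J|\le r,\quad A\setminus J\subseteq S,\quad|A\setminus J|\le k,\quad S\cap(\tilde A\setminus A)=\emptyset .$$

**Proposition 1.** *If $(J,S)$ is correct, then $w^T\mu=w_J^T\mu_J$ for every $w$ supported on $J\cup S$. Among such vectors, $\beta$ uniquely minimizes $w^T\Sigma w-2w_J^T\mu_J$.*

So the class means are needed only to choose $(J,S,\mu_J)$. The search within $S$ can be left to the within-class covariance. The costs of these two tasks turn out to be

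$$H_1=r\log\frac{ep}{r}+\log\binom{k+m}{k},\qquad H_2=k\log\frac{ep}{k+m}.$$

Terms with a factor $k$ are zero when $k=0$. We write $H=H_1+H_2$ and note that $s\log(ep/s)\le H\le4p$ and $H_1\ge\log(ep)$.

## 3 Methodology

### 3.1 Removing the decoys without finding them

Naming the decoys would cost $\log\binom pm$. It is much cheaper to guess a set that avoids them. We use the random construction of separating families from parameterized complexity; see Fomin et al. (2016).

**Proposition 2.** *There is a family $\mathcal S$ of at most $8p^2\binom{k+m}{k}$ feature sets with the following properties. Every model in $\Theta(r,k,m)$ has a correct pair $(J,S)$ with $S\in\mathcal S$. Every $S\in\mathcal S$ has at most $6^ke^{H_2}$ subsets of size at most $k$.*

From now on $(J,S)$ ranges over $|J|\le r$ and $S\in\mathcal S$. Vectors in $\mathbb R^J$ are padded with zeros when necessary. A $\gamma$-net of a set means a maximal subset whose points are more than $\gamma$ apart.

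### 3.2 A rate-optimal classifier

Split the sample in half. From the first half compute the pooled covariance $\hat\Sigma$ and half the difference of the class means, $\hat\mu$. From the second half compute the corresponding $\hat\mu'$ and the midpoint $\bar x'$ of the class means. Put $Q_g(w)=w^T\hat\Sigma w-2w^Tg$.

Let $\mathcal V_j(J,S)$ be the set of vectors supported on $J\cup K$ for some $K\subseteq S$ with $|K|\le j$. Define the seminorm

$$\|g\|_{J,S}=\sup\{h^Tg:\ h\in\mathcal V_{2k}(J,S),\ h^T\hat\Sigma h\le1\}.$$

Let $C_0$ be a large absolute constant.

1. For each $(J,S)$, take a $\sqrt{r/n}$-net, in this seminorm, of $\{\nu\in\mathbb R^J:\|\nu-\hat\mu\|_{J,S}\le C_0\sqrt{H/n}\}$.
2. For each $(J,S)$ and each net point $\nu$, put a minimizer of $Q_\nu$ over $\mathcal V_k(J,S)$ on a list.
3. Let $\hat w$ minimize $Q_{\hat\mu'}$ over the list, and predict the sign of $\hat w^T(x-\bar x')$.

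Here and below, a fixed rule is returned if a step is undefined.

### 3.3 Two-level aggregation

To reach the exact constant, both tasks must use almost the whole sample. We first make the label Gaussian, by a variant of the classical rotation argument for normal samples.

**Proposition 3.** *Fix $\epsilon>0$. From the labels, the centered features and independent randomization, one can generate $\lfloor(1-\epsilon)n\rfloor$ pairs which, with probability tending to one uniformly over all models, coincide with independent copies of*

$$Z=(Y,X),\qquad Y\sim N(0,1),\qquad X\mid Y\sim N(Y\mu,\Sigma).$$

Take $\epsilon<1/8$. Set aside three batches of $\lfloor\epsilon n\rfloor$ pairs, and call the remaining pairs $Z_1,\dots,Z_L$.

The following *routine* is used twice. Its input is a baseline vector $w_0$ and a finite set $\mathcal H$ of experts. At time $i$, before $Z_i$ is seen, expert $h$ announces a vector $w_{hi}$ and a variance $v_{hi}$. Let $f_{hi}(Z)$ be the $N(0,v_{hi})$ density at $Y-w_{hi}^TX$, and put

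$$\pi_i(h)\propto\prod_{j<i}f_{hj}(Z_j).$$

Draw $N$ experts independently from $\pi_i$, where $N$ is a large constant. The output $W_i$ consists of their current vectors and $w_0$. The weights are those of the progressive mixture (Yang & Barron 1999, Catoni 2004), and the sampling is Maurey's device (Pisier 1981).

Let $\sigma^2=1+D^{-2}$ and $\gamma=\epsilon/(3+3D)$, and let $B_0$ be a large constant.

1. Let $|w|^2$ be the average of $(w^TX)^2$ over the first batch. For $|T|\le s$, let $\mathcal W_T$ be a $(\gamma/B_0)$-net, for $|\cdot|$, of $\{w\in\mathbb R^T:|w|\le B_0\sigma\}$. Let $\mathcal W_{J,S}$ be the union of the $\mathcal W_{J\cup K}$ over $K\subseteq S$ with $|K|\le k$. Give $\mathbb R^J$ the seminorm $\max\{|w^T\nu|:w\in\mathcal W_{J,S}\}$, and take an $\epsilon$-net of its ball of radius $B_0^2\sigma$.
2. For each triple $h=(J,S,\nu)$ with $\nu$ in that net, run the routine with one expert for each $w\in\mathcal W_{J,S}$ such that $w^T\nu\ge1-2\epsilon$. This expert always announces $(w,D^{-2})$. Any one of these vectors is the baseline, and triples without experts are dropped. Call the output $W_{hi}$.
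3. Run the routine again, with baseline $0$ and the triples as experts. At time $i$, triple $h$ fits $Y$ by $w^TX$ on the second batch, by least squares over $w\in\operatorname{span}W_{hi}$. It announces the fit and its mean squared residual, truncated to $[(1+D^2)^{-1},1]$. Call the output $W_i'$.
4. Let $\hat w$ minimize the mean squared residual on the third batch over $\bigcup_i\operatorname{span}W'_i$. Predict the sign of $\hat w^T(x-\bar x)$, where $\bar x$ is the mean of the original sample.

### 3.4 A convex version

Both classifiers take exponential time. For well-conditioned $\Sigma$ there is a simple alternative. Threshold the mean difference, as in Shao et al. (2011), and insert it into a Lasso criterion like that of Mai, Zou & Yuan (2012). For a large constant $C_1$, put $\tilde\mu_j=\hat\mu_j1\{|\hat\mu_j|>C_1\sqrt{\log p/n}\}$ and

$$\hat w\in\arg\min_w\{Q_{\tilde\mu}(w)+\lambda\|w\|_1\},\qquad\lambda=C_1D\sqrt{\log p/n}.\tag{3}$$

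Predict the sign of $\hat w^T(x-\bar x')$. The thresholding is what allows the factor $D$ in $\lambda$.

## 4 Statistical Theory

### 4.1 Notation and definitions

Classifiers may be nonlinear and randomized. We write $R$ for the error of a classifier on a new observation, given the training sample. The minimax error over a class is $\mathcal R_n(\Theta)=\inf\sup_\Theta E(R)$. Put $\|w\|_\Sigma^2=w^T\Sigma w$ and $d(w)=w^T\mu/\|w\|_\Sigma$, so that $|d(w)|\le D=\|\beta\|_\Sigma$. Define

$$\psi=D\min\Big\{1,\frac{H_2}{n}+\frac{H_1}{nD^2}\Big\},\qquad F(u,v)=\Phi\Big[-\big\{(1+D^2e^{-v})e^{-u}-1\big\}_+^{1/2}\Big].$$

The function $F$ is nondecreasing in both arguments.

### 4.2 Main results

The first theorem is non-asymptotic.

**Theorem 1 (Minimax rate).** *Let $D\le D_0$. There are constants $c_1,c_2>0$, depending only on $D_0$, such that the following hold.*

1. *For every model in $\Theta(r,k,m)$, the classifier of Section 3.2 has $R-\Phi(-D)\le c_2\psi$ with probability at least $1-1/p$.*
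2. *For every classifier, there is a model in $\Theta(r,k,m)$ under which $R-\Phi(-D)\ge c_1\psi$ with probability at least $1/4$.*

The term $\log\binom{k+m}{k}$ is the entropy of splitting the symmetric difference of $A$ and $\tilde A$ into its two parts. It vanishes when either set contains the other, which are the two cases characterized in Proposition 1 of Mai, Zou & Yuan (2012). When $m=p$, the rate is $\min\{D,s\log(ep/s)/(nD)\}$, and silent features cost as much as shared ones.

The oracle LDA is the ordinary LDA rule computed from the features in $A$. It estimates $|A|$ mean differences even if most of them are zero, and this can ruin it.

**Corollary 1.** *Take a sequence of models in $\Theta(r,k,m)$ with $D\le D_0$, $H_2=o(n)$, $H_1=o(nD^2)$ and $nD^2=o(|A|)$. Then $(1/2-R)/\{1/2-\Phi(-D)\}$ tends in probability to one for the classifier of Section 3.2, and to zero for the oracle LDA.*

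An example is $p=n^2$, $r=2$, $m=0$, $|A|=s\asymp n^{1/2}$ and $D^2=n^{-3/4}$.

For fixed $D$ the signal set affects the constant rather than the rate. To find the constant we fix $D$, let $n\to\infty$, and assume the following.

(C1) $s=o(n)$ and $\log p=o(n)$.

(C2) $\dfrac{2r}{n}\log\dfrac pr\to\alpha_1$, $\ \dfrac{2k}{n}\log\Big(1+\dfrac mk\Big)\to\alpha_2$ and $\ \dfrac{2k}{n}\log\dfrac{p}{k+m}\to\alpha_3$, with finite limits.

**Theorem 2 (Limiting minimax error).** *Assume (C1) and (C2), and write $\mathcal R_n=\mathcal R_n\{\Theta(r,k,m)\}$.*

1. *$\limsup\mathcal R_n\le F(\alpha_1+\alpha_2,\alpha_3)$.*
2. *$\liminf\mathcal R_n\ge F\{\alpha_1+\omega\alpha_2,(1-\omega)(\alpha_2+\alpha_3)\}$ for every $\omega\in[0,1]$.*

*In particular, $\mathcal R_n\to F(\alpha_1+\alpha_2,\alpha_3)$ if $\alpha_2\alpha_3=0$.*

If $p$ grows faster than every power of $n$, any polynomial number of decoys gives $\alpha_2=0$. If $m$ is a fixed fraction of $p$, then $\alpha_3=0$. When $\alpha_2\alpha_3>0$ we have not determined the limit. However, the choice $\omega=1/2$ shows that the upper bound for $2n$ observations is at most the lower bound for $n$. So at most a factor of two in sample size is unresolved.

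If only the sizes of the two sets are restricted, there is no gap.

**Theorem 3 (Two sparse sets).** *Let $\Theta_{s,t}$ be the set of models with a given $D$, $|A|\le s$ and $|\tilde A|\le t$. Assume $r=\min(s,t)\ge2$ and $p\ge4s$.*

1. *Theorem 1 holds for $\Theta_{s,t}$ with*
$$\psi=D\min\Big\{1,\frac{s\log(ep/s)}{n}+\frac{r\log(ep/r)}{nD^2}\Big\}.$$
2. *If $D$ is fixed, (C1) holds, $2s\log(p/s)/n\to a<\infty$ and $2r\log(p/r)/n\to b$, then $\mathcal R_n(\Theta_{s,t})$ converges to (2).*

*Both parts remain true if the eigenvalues of $\Sigma$ are restricted to $[1/M,M]$, provided that $M\ge4$ in part 1 and $M$ exceeds a constant depending on $a$ in part 2.*

Thus the limiting minimax error is below $1/2$ exactly when $D^2>e^a(1-e^{-b})$. For $t\ge s$ the threshold is $n\sim2s\log(p/s)/\log(1+D^2)$. This is the analogue of the all-or-nothing threshold of Reeves, Xu & Zadik (2019) in regression. A smaller signal set lowers the threshold, and for $t=o(s)$ every positive multiple of $s\log(p/s)$ suffices.

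Finally, the gain in rate is available in polynomial time when $\Sigma$ is well conditioned.

**Proposition 4.** *Consider a model in $\Theta_{s,t}$ with $D\le D_0$ and the eigenvalues of $\Sigma$ in $[1/M,M]$. For suitable $C_1,C$ depending only on $M$ and $D_0$, the classifier (3) satisfies $R-\Phi(-D)\le CD(s+t/D^2)\log p/n$ with probability at least $1-1/p$.*

By Theorem 3, this is the optimal rate when $t\le s\le p^{1-c}$ for a fixed $c>0$.

## 5 Numerical Results

Table 1 gives the limiting value of $n/\{s\log(p/s)\}$ at which the minimax error comes within five percentage points of the Bayes error. The entries are not simulated. They are the values of $2/a$ obtained by solving (2) with $b=a\min(1,t/s)$.

| Bayes error | Target error | $t\ge s$ | $t=s/2$ | $t=o(s)$ |
|---|---|---|---|---|
| 10% | 15% | 8.3 | 6.6 | 4.7 |
| 20% | 25% | 12.5 | 8.7 | 4.5 |
| 30% | 35% | 19.1 | 11.6 | 3.2 |
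| 40% | 45% | 43.0 | 22.8 | 1.4 |

Table 1: Necessary and sufficient sample sizes, in units of $s\log(p/s)$.

The first two rows use the Bayes errors from the simulations of Mai, Zou & Yuan (2012). There a small signal set saves 43% and 64% of the sample. The saving grows as the classes move closer.

## 6 Discussion

The discriminative set determines which features the Bayes rule uses, but both sets determine how hard that rule is to learn. Silent features can be learned from variation within the classes. Decoys take this advantage away, at a price logarithmic in their number when they are numerous.

Several questions remain open. The constant in Theorem 2 is unknown when $\alpha_2\alpha_3>0$. Our lower bounds for decoys use covariance matrices that may be badly conditioned, and decoys may be less harmful under eigenvalue bounds. The classifiers use the class parameters, including $D$ in Sections 3.3 and 3.4, and we have not studied adaptation or unequal priors. We do not know how closely (2) can be approached in polynomial time.

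## Appendix: proofs

The letters $c,C$ denote positive constants that may change between lines. We use two standard facts.

(F1) For $q\le\ell$, the singular values of an $\ell\times q$ standard Gaussian matrix lie within $\sqrt\ell\pm(\sqrt q+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek 2001).

(F2) For any seminorm on $\mathbb R^q$, a $\gamma$-net of a subset of a ball of radius $\rho$ has at most $(1+2\rho/\gamma)^q$ points.

*Proof of Proposition 1.* Every signal in $J\cup S$ lies in $J$, which gives the first claim. The criterion then equals $\|w-\beta\|_\Sigma^2-D^2$, and $\beta$ is supported on $J\cup S$. □

*Proof of Proposition 2.* If $k=0$, take $\mathcal S=\{\emptyset\}$ and $J=A$. Otherwise put each feature in $S$ independently with probability $\pi=k/(k+m)$. Fix disjoint sets $K,K'$ of sizes at most $k,m$. Then

$$\Pr(K\subseteq S,\ K'\cap S=\emptyset)\ge\pi^k(1-\pi)^m\ge\Big\{(k+m+1)\binom{k+m}{k}\Big\}^{-1},$$

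because $k$ is a mode of the binomial$(k+m,\pi)$ distribution. Given this event, $E|S|\le k+p\pi\le3p\pi$, so $|S|\le6p\pi$ with probability at least $1/2$.

Draw $8p^2\binom{k+m}{k}$ such sets and discard those larger than $6p\pi$. There are at most $3^p$ pairs $(K,K')$, and each is left unseparated with probability at most $e^{-2p}$. Hence some outcome separates them all. Each retained set has at most $(6ep\pi/k)^k=6^ke^{H_2}$ subsets of size at most $k$.

Given a model, choose $J$ between $A\cap\tilde A$ and $A$ with $|J|=\min(r,|A|)$. Then take $K=A\setminus J$ and $K'=\tilde A\setminus A$. □

*Proof of Proposition 3.* Condition on the labels. Project the data matrix on an orthonormal basis of the orthogonal complement of $(1,\dots,1)$, starting with the normalized centered label vector. This gives rows $\tau\mu+\xi_1,\xi_2,\dots,\xi_{n-1}$, where the $\xi_i$ are independent $N(0,\Sigma)$ and $\tau^2=n(1-\bar y^2)$.

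Let $n'=\lfloor(1-\epsilon)n\rfloor\le n-2$ and draw $\mathbf Y\sim N(0,I_{n'})$. With probability tending to one, $\rho=\|\mathbf Y\|_2/\tau\le1$. In that case replace the first row by $\rho(\tau\mu+\xi_1)+\sqrt{1-\rho^2}\,\xi_{n-1}$ and keep the first $n'$ rows. Multiply by an orthogonal matrix whose first column is $\mathbf Y/\|\mathbf Y\|_2$. Given $\mathbf Y$, the resulting rows are independent $N(Y_i\mu,\Sigma)$. □

The next two lemmas relate errors to directions. The second follows the approach of Azizyan, Singh & Wasserman (2013) and Cai & Zhang (2019).

**Lemma 1.** *Let $w\neq0$ and $\theta=w^T(x^\circ-\bar\mu)/\|w\|_\Sigma$. The rule $\operatorname{sign}\{w^T(x-x^\circ)\}$ has $|R-1/2|\le|d(w)|$ and*

$$R\le\Phi\{-d(w)\}+D\theta^2\le\Phi(-D)+2\|w-\beta\|_\Sigma^2/D+D\theta^2 .$$

*Proof.* With $d=d(w)$ we have $R=\{\Phi(\theta-d)+\Phi(-\theta-d)\}/2$, which gives the first bound. This function of $\theta$ is even, and its second derivative is at most $|d|$ in absolute value. Finally,

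$$D-d=\frac D2\Big\|\frac{w}{\|w\|_\Sigma}-\frac\beta D\Big\|_\Sigma^2\le\frac{2\|w-\beta\|_\Sigma^2}{D}.\qquad\square$$

**Lemma 2.** *Take two models with $\bar\mu=0$, the same $D\le D_0$, and eigenvalues in $[1/4,4]$. Suppose there is a subspace $E$ of dimension at most four such that, in both models, the component of $x$ orthogonal to $E$ is standard normal and independent of $(y,x_E)$. If the Euclidean angle between the Bayes directions is $\vartheta\le\pi/2$, the two excess errors of any rule sum to at least $cD\vartheta^2$.*

*Proof.* The excess error is the integral of $\phi_\Sigma(x)e^{-D^2/2}|\sinh(\beta^Tx)|$ over the set where the rule differs from the Bayes rule. Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density. The sum is therefore at least the integral of the smaller of the two integrands over the wedge where the Bayes rules disagree.

Integrate out the complement of $E$. Keep the points of the unit ball of $E$ that lie in the middle third of the wedge, at distance at least $1/2$ from its edge. They have volume at least $c\vartheta$. On them both densities are at least $c$, and both values of $|\beta^Tx|$ are at least $cD\vartheta$. □

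*Proof of Theorem 1.* **Part 1.** Put $\eta^2=(D^2H+H_1)/n$. Every excess error is at most $1-2\Phi(-D)\le D$. We may thus assume $\eta^2\le cD^2$ for a small $c$. Then $H\le cn$ and $\eta^2/D\le C\psi$.

Except with probability $1/(3p)$, each class has at least $n/8$ members in each half. Apply (F1) and the chi-squared tail bound to each of the at most $e^{2H}$ supports of size $2s$. Except with a further probability $1/(3p)$,

$$|h^T(\hat\Sigma-\Sigma)h'|\le C\sqrt{H/n}\,\|h\|_\Sigma\|h'\|_\Sigma,\qquad|h^T(\hat\mu-\mu)|\le C\sqrt{H/n}\,\|h\|_\Sigma\tag{4}$$

whenever $h,h'$ are supported on a common set of size $2s$. In particular $h^T\hat\Sigma h$ is within a factor two of $\|h\|_\Sigma^2$. For $h=w-\beta$ we have the identity

$$Q_g(w)-Q_g(\beta)=h^T\hat\Sigma h+2h^T(\hat\Sigma-\Sigma)\beta-2h^T(g-\mu).\tag{5}$$

Let $(J,S)$ be correct. By Proposition 1, $\|\mu_J-\mu\|_{J,S}=0$. So by (4), $\mu_J$ belongs to the set in step 1, and some net point has $\|\nu-\mu\|_{J,S}\le\sqrt{r/n}$. Let $w^\circ$ be the corresponding member of the list. Since $\beta\in\mathcal V_k(J,S)$, we have $Q_\nu(w^\circ)\le Q_\nu(\beta)$ and $w^\circ-\beta\in\mathcal V_{2k}(J,S)$. Now (4) and (5) give $\|w^\circ-\beta\|_\Sigma\le C\eta$.

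By (F2) and $H\le4p$, each net has at most $(1+4C_0\sqrt{H/r})^r\le e^{CH_1}$ points. By Proposition 2, the whole list has at most $e^{CH_1}$ members. It is independent of the second half of the sample. Hence, except with probability $1/(3p)$, every listed $w$ satisfies

$$|(w-\beta)^T(\hat\mu'-\mu)|\le C\sqrt{H_1/n}\,\|w-\beta\|_\Sigma,\qquad|w^T(\bar x'-\bar\mu)|\le C\sqrt{H_1/n}\,\|w\|_\Sigma .$$

For listed $w$ and $h=w-\beta$, (5) then yields

$$\tfrac12\|h\|_\Sigma^2-C\eta\|h\|_\Sigma\le Q_{\hat\mu'}(w)-Q_{\hat\mu'}(\beta)\le2\|h\|_\Sigma^2+C\eta\|h\|_\Sigma .$$

Comparing $\hat w$ with $w^\circ$ gives $\|\hat w-\beta\|_\Sigma\le C\eta$. Lemma 1 finishes the proof.

**Part 2.** Let $1\le j\le q/2$. Apply the Gilbert–Varshamov bound to words of length $j$ over $\lfloor q/j\rfloor$ letters, with minimum distance $j/4$. It gives a set $\mathcal C\subset\mathbb R^q$ with $|\mathcal C|\geq2$ and $\log|\mathcal C|\ge cj\log(eq/j)$. Each $v\in\mathcal C$ has $j$ entries equal to $j^{-1/2}$ and the rest zero, and distinct members satisfy $1/2\le\|v-v'\|_2^2\le2$.

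We give three families indexed by $v\in\mathcal C$, with a parameter $\tau\le1/2$. Unused features are independent standard normal noise. In each family Lemma 2 applies to every pair with $\vartheta\ge c\tau$. Hence a rule with excess error below $c'D\tau^2$ identifies $v$. If the Kullback–Leibler divergences between the $n$-sample laws are at most $0.1\log|\mathcal C|$, identification fails with probability at least $1/4$ for some $v$. This follows from Fano's inequality when $|\mathcal C|\ge3$, and from Pinsker's inequality when $|\mathcal C|=2$.

(i) *Shared features.* Let $(u,z)\in\mathbb R\times\mathbb R^q$ have identity covariance and mean $yD(\sqrt{1-\tau^2},\tau v)$. The Bayes score is $U=\sqrt{1-\tau^2}\,u+\tau v^Tz$, and the divergences are at most $nD^2\tau^2$. Taking $\tau$ as large as permitted gives the lower bound

$$cD\min\{1,\ j\log(eq/j)/(nD^2)\}.\tag{6}$$

With $q=p-1$ and $j=r-1$, these models have $A=\tilde A$ of size $r$, and $j\log(eq/j)\ge cr\log(ep/r)$.

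(ii) *Silent features.* For $k\geq1$, take $q=p-1$ and $j=k$. Let $z\sim N(0,I)$ and $u=Dy+\varepsilon+\tau v^Tz$, with $\varepsilon$ independent standard normal. Then $\mu=(D,0)$ and $\beta=D(1,-\tau v)$. The divergences are at most $n\tau^2$, which gives the lower bound $cD\min(1,H_2/n)$.

(iii) *Decoys.* For $k,m\ge1$, put $m'=\min(m,p-s)\ge m/2$, $q=k+m'$ and $j=\min(k,m')$. Then

$$\log\binom{k+m}{k}\le2\log\binom{k+m'}{k}\le2j\log(eq/j).$$

Start from the models in (i) with these $q$ and $j$, and change coordinates.

If $m'\le k$, use the features $x_i=z_i$ and $x_0=\sqrt{1-\tau^2}\,u+\tau j^{-1/2}\sum_{i=1}^qz_i$. Then

$$U=x_0-\tau j^{-1/2}\sum_{i:v_i=0}x_i .$$

If $m'>k$, append a coordinate $g=\zeta+v^Tz/G$, where $\zeta$ is independent standard normal and $G=\max\{2,1/(D\tau)\}$. The Bayes score of $(u,z,g)$ is still $U$, Lemma 2 still applies, and the divergences are at most $2nD^2\tau^2$. Use the features $x_i=Gk^{-1/2}g-z_i$ and $x_0=\sqrt{1-\tau^2}\,u+\tau Gg$. Then $E(x_i\mid y)=yD\tau(k^{-1/2}-v_i)$ and

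$$U=x_0-\tau k^{-1/2}\sum_{i:v_i\ne0}x_i .$$

In both cases $x$ is obtained by a surjective linear map that does not depend on $v$, and $U$ is a function of $x$. So $x$ follows model (1) with the same $D$, and it has one shared feature, $k$ silent features and $m'$ decoys. A rule based on $x$ is a rule in the earlier coordinates with the same excess error. Thus (6) holds again.

The largest of the three lower bounds is at least $c\psi$. □

*Proof of Corollary 1.* The first claim follows from Theorem 1, since $1/2-\Phi(-D)\asymp D$ and $p\to\infty$.

For the second, affine equivariance lets us take $\Sigma_{AA}=I$. Write $\hat\mu_A,\hat\Sigma_{AA}$ for the full-sample estimates. The component of $\hat\mu_A$ along $\mu_A$ is $D+O_P(n^{-1/2})$, while its length is of order $\sqrt{|A|/n}$. So the two vectors are asymptotically orthogonal. Given $\hat\mu_A$, the law of $w=\hat\Sigma_{AA}^{-1}\hat\mu_A$ is invariant under rotations fixing $\hat\mu_A$. As $|A|\to\infty$, it follows that $d(w)/D\to0$ in probability. Apply the first bound of Lemma 1. □

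For Theorem 2, put $V(w)=E(Y-w^TX)^2=(1-w^T\mu)^2+\|w\|_\Sigma^2$. For $w\neq0$,

$$\min_{c\in\mathbb R}V(cw)=\{1+d(w)^2\}^{-1}\ge(1+D^2)^{-1}.\tag{7}$$

The next lemma turns the usual guarantee for a mixture density into a guarantee for a linear predictor, without losing the constant.

**Lemma 3.** *Run the routine with $V(w_0)\le B$ and all $v_{hi}\in[1/B,B]$, where $B\ge1+D^2$. Suppose the announcements at time $i$ depend only on $Z_1,\dots,Z_{i-1}$ and on variables independent of the $Z_j$. Let $V_i$ be the minimum of $V$ on the convex hull of $W_i$. If $N\ge N(B,\epsilon)$, then for each expert $h$, the probability that $V(w_{hi})\le(1+\epsilon)v_{hi}$ for all $i$ and yet*

$$\frac1L\sum_i\log V_i>\frac1L\sum_i\log v_{hi}+\frac{2\log|\mathcal H|}{L}+5\epsilon$$

*is at most $C(B,\epsilon)/L$.*

*Proof.* Condition on the independent variables used by the experts. Let $f_i=\sum_{h'}\pi_i(h')f_{h'i}$, and let $g_i$ be the average of the $N$ sampled densities. Let $f_0(Z)$ be the standard normal density at $Y-w_0^TX$. Write $E_Z$ for expectation over a fresh $Z$. Telescoping gives

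$$\sum_i\log(f_i+\epsilon f_0)(Z_i)\ge\sum_i\log f_i(Z_i)\ge\sum_i\log f_{hi}(Z_i)-\log|\mathcal H|.\tag{8}$$

If $V(w_{hi})\le(1+\epsilon)v_{hi}$, then

$$E_Z\log f_{hi}\ge-\tfrac12\log(2\pi ev_{hi})-\epsilon/2.\tag{9}$$

Next let $\xi=Y-\bar w^TX$, where $\bar w$ attains $V_i$. Optimality on the convex hull and joint normality give $Y-w^TX=c_w\xi+\xi_w$ for $w\in W_i$, where $c_w\ge1$ and the vector $(\xi_w)$ is independent of $\xi$. Given $(\xi_w)$, the function $g_i+\epsilon f_0$ of $\xi$ therefore has integral at most $1+\epsilon$. Comparing it with the $N(0,V_i)$ density by Jensen's inequality gives

$$E_Z\log(g_i+\epsilon f_0)\le\epsilon-\tfrac12\log(2\pi eV_i).\tag{10}$$

Write $E_*$ for expectation over the draw of the experts. All densities are at most $\sqrt B$, so $E_*|f_i-g_i|\le\sqrt{B/N}$ pointwise. Hence

$$E_Z\log(f_i+\epsilon f_0)-E_*E_Z\log(g_i+\epsilon f_0)\le E_Z\log\Big(1+\frac{\sqrt{B/N}}{\epsilon f_0}\Big)\le\frac\epsilon2\tag{11}$$

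for large $N$. The last step uses dominated convergence, the worst case being $V(w_0)=B$.

It remains to replace sums by their conditional means. The term $\log(f_i+\epsilon f_0)(Z_i)$ lies between $\log\{\epsilon f_0(Z_i)\}$ and a constant, so it has bounded variance given the past. So does $\log f_{hi}(Z_i)$ on the predictable event $V(w_{hi})\le(1+\epsilon)v_{hi}$. The terms $\log V_i$ are bounded by (7), and they are independent given $Z_1,\dots,Z_L$. By Chebyshev's inequality for martingales, each of these three averages is within $\epsilon/6$ of the average of its conditional means, except with probability $C/L$. Combining (8)–(11) proves the lemma. □

*Proof of Theorem 2.* **Part 1.** If the bound equals $1/2$, toss a coin. Otherwise use the classifier of Section 3.3. The statements below hold with probability tending to one, uniformly over the class.

For a large enough constant $B_0$,

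$$B_0^{-1}\le|w|/\operatorname{sd}(w^TX)\le B_0\quad\text{for all nonzero $s$-sparse }w.\tag{12}$$

To see this, fix a support and whiten the first batch, which has $n_0=\lfloor\epsilon n\rfloor$ rows. By (F1), the upper bound fails with probability at most $2e^{-(B_0-2)^2n_0/2}$. Given the upper bound, the lower one holds if $|w|\ge2/B_0$ on a $B_0^{-2}$-net of the unit sphere. The net has $e^{o(n)}$ points, and each fails with probability at most $(4/B_0)^{n_0}$ by the chi-squared lower tail. There are $e^{O(n)}$ supports, so (12) follows.

Condition on the first batch. By (12), every $w\in\mathcal W_T$ has $|w^T\mu|\le B_0^2\sigma$ and $V(w)\le(1+B_0^2\sigma)^2$. By (F2), Proposition 2 and (C1), each inner run has at most $e^{H_2+o(n)}$ experts, and the outer run has at most $e^{H_1+o(n)}$. Also $2H_1/n\to\alpha_1+\alpha_2$, $2H_2/n\to\alpha_3$ and $L/n\to1-4\epsilon$.

Take a correct pair $(J,S)$. By Proposition 1, $\mu_J$ lies in the ball of step 1. So some net point $\nu$ satisfies $|w^T\nu-w^T\mu|\le\epsilon$ for all $w\in\mathcal W_{J,S}$. Let $h=(J,S,\nu)$. All its inner experts, and hence all their convex combinations, satisfy

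$$w^T\mu\ge1-3\epsilon.\tag{13}$$

The vector $w^*=\beta/D^2$ has $w^{*T}\mu=1$, $V(w^*)=D^{-2}$ and $\operatorname{sd}(w^{*T}X)=\sigma$. By (12), some $w^\circ\in\mathcal W_A$ has $\operatorname{sd}\{(w^\circ-w^*)^TX\}\le\gamma$. Then $w^{\circ T}\nu\ge1-2\epsilon$, so $w^\circ$ is an inner expert of $h$. Moreover $V(w^\circ)\le(D^{-1}+\gamma)^2\le(1+\epsilon)D^{-2}$. Lemma 3, applied to the inner run of $h$, gives

$$\frac1L\sum_i\log V_i\le-\log D^2+\alpha'+o(1),\qquad\alpha'=\frac{\alpha_3}{1-4\epsilon}+5\epsilon .$$

By (7), (13) and $\|w\|_\Sigma^2\le V(w)$, the minimum of $V$ over $\operatorname{span}W_{hi}$ is at most $\{1+(1-3\epsilon)^2/V_i\}^{-1}$. These $L$ spans have bounded dimension and are independent of the second batch. By (F1), both $V(w_{hi})$ and $v_{hi}$ equal that minimum up to a factor $1+o(1)$, uniformly in $i$. Truncation does not affect this, because the minimum lies in $[(1+D^2)^{-1},1]$. Since $u\mapsto\log(1+e^{-u})$ is convex and decreasing,

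$$\frac1L\sum_i\log v_{hi}\le-\log\{1+(1-3\epsilon)^2D^2e^{-\alpha'}\}+o(1).$$

Now apply Lemma 3 to the outer run, and then (F1) to the third batch. We obtain

$$\frac1{V(\hat w)}\ge\{1+(1-3\epsilon)^2D^2e^{-\alpha'}\}\exp\Big(-\frac{\alpha_1+\alpha_2}{1-4\epsilon}-5\epsilon\Big)-o(1).$$

For small $\epsilon$ the right side exceeds one. Then $\hat w^T\mu>0$, and $d(\hat w)^2\ge1/V(\hat w)-1$ by (7). Given the labels, $\bar x\sim N(\bar\mu+\bar y\mu,\Sigma/n)$ is independent of $\hat w$. So $\theta=O_P(n^{-1/2})$ in Lemma 1. Let $n\to\infty$ and then $\epsilon\to0$.

**Part 2.** We plant one feature in each of $s-1$ blocks, in the manner of a sparse superposition code (Joseph & Barron 2014). The passage from a divergence of order $o(n)$ to a prediction bound follows Reeves, Xu & Zadik (2019).

Write the claimed bound as $\Phi(-d_*)$. We may assume $d_*<D$. Fix $d_0\in(d_*,D)$, and let $n_1=\lceil(1+\epsilon)n\rceil$.

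*Step 1: the models.* Use a feature $x_0=d_0y+\varepsilon_0$, followed in order by

- $r-1$ blocks of type I, each of size $\lfloor p/(4r)\rfloor$;
- $\lfloor\omega k\rfloor$ blocks of type II, each of size $1+\lfloor m/(4k)\rfloor$;
- $k-\lfloor\omega k\rfloor$ blocks of type III, each of size $\lfloor p/(4k)\rfloor$.

This uses at most $p$ features. In block $l$, of size $q_l$, choose a position $j_l$ uniformly and independently, once for the whole sample. The feature in that position is

$$z_l=\rho_le_l+\sqrt{1-\rho_l^2}\,\varepsilon_l,$$

with $e_l$ defined below. The $\varepsilon_l$ and all other features are independent standard normal.

Let $U_l$ be the Bayes score of $(x_0,z_1,\dots,z_l)$, scaled so that $U_l\mid y\sim N(d_ly,1)$. Put $e_l=a_ly+b_lU_{l-1}$, where

$$(a_l,b_l)=\begin{cases}\big(\sqrt{1+d_{l-1}^2},\ -d_{l-1}/\sqrt{1+d_{l-1}^2}\big)&\text{for types I and II},\\(-d_{l-1},\ 1)&\text{for type III}.\end{cases}$$

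Then $Ee_l^2=1$, $Ee_l^4\le3$ and $a_lb_l=-d_{l-1}$. For type III, $E(z_l\mid y)=0$. Let $\kappa_l=(1-\rho_l^2)^{-1}$. Adding the conditional log-likelihood ratio of $z_l$ to that of the earlier features gives

$$d_lU_l=\kappa_l(d_{l-1}U_{l-1}+\rho_la_lz_l),\qquad d_l^2=d_{l-1}^2+(\kappa_l-1)a_l^2.\tag{14}$$

So a block of type I or II multiplies $1+d^2$ by $\kappa_l$, and a block of type III multiplies $d^2$ by $\kappa_l$.

If $\log\kappa_l=2\log q_l/n_1$, then by (C1) and (C2),

$$d_{s-1}^2\to\Big\{(1+d_0^2)\exp\Big(\frac{\alpha_1+\omega\alpha_2}{1+\epsilon}\Big)-1\Big\}\exp\Big\{\frac{(1-\omega)(\alpha_2+\alpha_3)}{1+\epsilon}\Big\}.$$

As $d_0>d_*$, this exceeds $D^2$ for small $\epsilon$. Shrink the $\rho_l$ by a common factor until $d_{s-1}=D$.

*Step 2: the planted features cannot be used.* Let $P$ be the law of $n_1$ labelled observations, averaged over the positions. Let $Q$ be the law of one observation when all $\rho_l=0$. Apply the chain rule to $\mathrm{KL}(P\|Q^{n_1})$ block by block. By convexity, we may also condition on the earlier positions, and hence on the $n_1$ values of $e_l$.

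Block $l$ then has likelihood ratio $q_l^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ is the likelihood ratio for planting in position $j$. The terms with $j\ne j_l$ have conditional mean one. By Jensen's inequality, the block contributes at most $E\log(1+\Lambda_{j_l}/q_l)$. Now

$$\log\Lambda_{j_l}=\frac{n_1}2\log\kappa_l+\frac12\sum_{i=1}^{n_1}(z_{li}^2-\varepsilon_{li}^2)$$

has mean at most $\log q_l$ and variance at most $Cn_1\rho_l^2\le C\log q_l$. The contribution is therefore at most $\log2+C\sqrt{\log q_l}$. Since $\sum_l\log q_l=O(n)$,

$$\mathrm{KL}(P\|Q^{n_1})\le s\log2+C\sqrt{sn}=o(n).$$

Let $I_i$ be the expected divergence from $Q$ of the conditional law of observation $i+1$ given the first $i$. By exchangeability and convexity, $I_i$ is nondecreasing. Also $\sum_{i<n_1}I_i=\mathrm{KL}(P\|Q^{n_1})$. Hence $I_n\le o(n)/(n_1-n)\to0$. Every rule has error at least $\Phi(-d_0)$ under $Q$. By Pinsker's inequality, every classifier trained on $n$ observations has average error at least $\Phi(-d_0)-o(1)$.

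*Step 3: creating the decoys.* Write $U_{s-1}=\gamma_0x_0+\sum_l\gamma_lz_l$. By (14), the coefficients do not depend on the positions, $\gamma_0\ne0$, and $\gamma_l\ne0$ whenever $\rho_l\ne0$. For each type II block put $g_l=\zeta_l+z_l$, with independent $\zeta_l\sim N(0,G^2)$. Replace the features $x_{lj}$ of these blocks, and $x_0$, by

$$x'_{lj}=g_l-x_{lj},\qquad x_0'=x_0+\sum_{l\text{ of type II}}(\gamma_l/\gamma_0)\,g_l .$$

The new features have a nonsingular covariance matrix, and

$$U_{s-1}=\gamma_0x_0'-\sum_{l\text{ of type II}}\gamma_lx'_{lj_l}+\sum_{\text{other }l}\gamma_lz_l .$$

So $U_{s-1}$ is still the Bayes score, $D$ is unchanged, and $|A|\le s$. Since $x'_{lj_l}=\zeta_l$ has mean zero, only $x_0'$ and the planted type I features can be shared. The only decoys are the other features of the type II blocks, and there are at most $m$ of them. Thus the new models lie in $\Theta(r,k,m)$.

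The new features are a fixed linear function of the old ones and the $g_l$. For fixed $n$, replacing each $g_l$ by $\zeta_l$ changes the law of $n+1$ observations by a total variation distance that vanishes as $G\to\infty$. After that replacement, a classifier using the new features is a randomized classifier using the old ones. So the bound of Step 2 carries over. Let $d_0\downarrow d_*$.

The last assertion of the theorem follows by taking $\omega=0$ if $\alpha_2=0$, and $\omega=1$ if $\alpha_3=0$. □

*Proof of Theorem 3.* If $t<s$, then $\Theta(t,s-t,0)\subseteq\Theta_{s,t}\subseteq\Theta(t,s-t,t)$. If $t\ge s$, then $\Theta(s,0,0)\subseteq\Theta_{s,t}\subseteq\Theta(s,0,p)$. All four bounding classes have $H_1\asymp r\log(ep/r)$ and $H\asymp s\log(ep/s)$. In part 2 they have $(\alpha_1,\alpha_2,\alpha_3)=(b,0,a-b)$. Apply Theorems 1 and 2.

The lower bound in part 1 uses only families (i) and (ii), whose eigenvalues lie in $[1/4,4]$. The lower bound in part 2 uses $\omega=0$, so there are no type II blocks. All within-class variances are then at most one, and $\det\Sigma=\prod_l\kappa_l^{-1}$. Hence the eigenvalues satisfy $\sum_j(\lambda_j-1-\log\lambda_j)\le a+o(1)$, which bounds them above and below. □

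*Proof of Proposition 4.* Put $\kappa=2\sqrt s+4\sqrt t/D$. We may assume that $\kappa^2\log p/n$ is small, since otherwise the claim is trivial. With probability at least $1-1/(2p)$,

$$\|\hat\mu-\mu\|_\infty\le\lambda/D,\qquad\|(\hat\Sigma-\Sigma)\beta\|_\infty\le\lambda/4,$$

$$(h^T\hat\Sigma h)^{1/2}\ge\tfrac14\|h\|_\Sigma-C\sqrt{\log p/n}\,\|h\|_1\quad\text{for all }h.\tag{15}$$

The first two bounds follow from Gaussian and Bernstein tail inequalities. The third is Theorem 1 of Raskutti, Wainwright & Yu (2010), and it fails with probability at most $Ce^{-cn}$.

The first bound gives $\|\tilde\mu-\mu\|_2\le2\lambda\sqrt t/D$. Suppose the objective in (3) is no larger at $w=\beta+h$ than at $\beta$. By (5) and $\|\beta\|_1-\|w\|_1\le2\|h_A\|_1-\|h\|_1$,

$$h^T\hat\Sigma h+\tfrac12\lambda\|h\|_1\le\lambda\kappa\|h\|_2 .$$

Thus $\|h\|_1\le2\kappa\|h\|_2$, and (15) gives $h^T\hat\Sigma h\ge c\|h\|_2^2$. Hence $\|h\|_2\le C\lambda\kappa$. So a minimizer exists, and every minimizer obeys this bound. Since $\bar x'$ is independent of $\hat w$, Lemma 1 applies with $\theta^2\le C\log p/n$, except with probability $1/(2p)$. □
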